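# Stealing Shallow Models via Rounded Prediction APIs

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that sells predictions may try to protect its model by rounding the scores it returns. We determine how much protection this can give to shallow neural networks.

Consider a network with one hidden layer of $N$ Lipschitz units and total weight $W$, over $d$ features with $q$ values each. We give a non-adaptive attack that copies any such network to expected test error $\varepsilon$, under any input distribution, in time polynomial in $N,W,d,q$ and $1/\varepsilon$. It needs unlabeled samples and scores rounded to $\frac12\log_2 N+O(\log(dqW/\varepsilon))$ binary places. Under the learning with errors assumption, the coefficient $\frac12$ is optimal: for some ReLU networks with $W=\mathrm{poly}(d)$ and some distributions, rounding to $\frac12\log_2N-O(\log d)$ places defeats every polynomial-time adversary.

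The attack does not need to know the model class. It also extracts the scores of tree ensembles, Gaussian kernel machines, and single multi-head attention layers with bounded logits and values, all from logarithmically many digits.

## 1 Introduction

A machine learning model served through a prediction API is meant to be usable by everyone and known only to its owner. Tramèr, Zhang, Juels, Reiter and Ristenpart [1] showed that these goals conflict. They copied logistic regressions, multilayer perceptrons and decision trees by exploiting the many digits with which services reported confidence values.

They also examined the natural response, which is to report fewer digits. Rounding to three or four decimals badly hurt most of their attacks on classification trees, but did much less against equation solving. They suggested that ensembles might resist extraction better. They also left open the power of *improper* extraction, where the copy need not belong to the target's class.

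An experiment with one attack cannot tell a provider whether rounding stops all attacks. We therefore ask how many digits an API can return before every model of a given size becomes efficiently extractable. We measure success on the distribution of real inputs, and assume nothing about that distribution.

For networks with one hidden layer, we answer this question up to an additive term that does not depend on the width. The upper bound comes from a *splicing attack*. The adversary draws unlabeled inputs, joins the beginning of one to the end of another, and submits all these splices in one batch. The copy consists of the replies and a least-squares solver. The same procedure handles every class in Table 1.

| Model | Binary places that suffice for extraction |
|---|---|
| Linear or logistic model | $O(\log(dq/\varepsilon))$ |
| Gaussian kernel machine, $N$ representers | $\frac12\log_2N+O(\log(dq/\varepsilon))$ |
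| Additive tree ensemble, $N$ leaves | $\frac12\log_2N+O(\log(dq/\varepsilon))$ |
| One hidden layer, width $N$, weight $W$ | $\frac12\log_2N+O(\log(dqW/\varepsilon))$ |
| One attention layer, $H$ heads, bound $W$ | $O(\log(dqHW/\varepsilon))$ |

**Table 1: Precision needed for test error $\varepsilon$.** There are $d$ features with $q$ values each. Precision refers to the score, which for a classifier is the log-odds. The adversary has unlabeled samples and runs in time polynomial in $d$, $q$, $1/\varepsilon$ and the listed model parameters.

Our contributions are the following.

- *A distribution-free attack that tolerates perturbed scores.* Suppose that, at each cut of the feature list into a prefix and a suffix, the model is close to a matrix of rank $r$. The attack magnifies this approximation error, together with the API's perturbation, by a factor of only $O(d\sqrt{qr})$ (Theorem 2). The API may choose its perturbation after seeing the whole batch.
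- *Extraction of every one-hidden-layer network of polynomial width and weight* (Theorem 4). The Lipschitz activations and the per-feature preprocessing may be unknown, and the weights need not be generic.
- *A matching security guarantee for rounding.* Assuming learning with errors, neither the exponent in $\sqrt r$ nor the coefficient $\frac12$ for networks can be improved (Theorem 7).

These results are asymptotic. The polynomials are large, and the distribution in the lower bound is artificial.

## 2 Background

Inputs lie in $\mathcal X=[q]^d$, with $d,q\ge2$. A categorical feature with fewer than $q$ values is padded by repeating a value. A $B$-bit numeric feature may be treated as $B$ binary features. Test inputs come from an arbitrary distribution $\mu$ on $\mathcal X$.

A model is a score function $f:\mathcal X\to\mathbb R$. For a classifier with confidence values $p_0,p_1,\dots$, we extract each log-odds $\ln(p_c/p_0)$ separately. If confidences have relative error at most $\eta/4\le1/2$, the log-odds have additive error at most $\eta$. Significant digits of confidences thus give binary places of scores. If confidences are instead rounded to a fixed number of places, we need them to be at least some $p_{\min}$, and we need $\log_2(1/p_{\min})$ extra places.

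**Rank across a cut.** Write $x_{\le i}$ and $x_{>i}$ for the two parts of $x$ at cut $i$. A function $g$ has *rank at most $r$ at cut $i$* if
$$g(x)=\langle u(x_{\le i}),v(x_{>i})\rangle$$
for some maps $u,v$ into $\mathbb R^r$. Rank is subadditive. If $g$ depends on the prefix only through a quantity with $k$ possible values, its rank is at most $k$.

Let $\nu_i$ be the law of $(z_{<i},a,y_{>i})$, where $z,y\sim\mu$ and a uniform $a\in[q]$ are independent.

**Definition 1 (Separability).** A model $f$ is *$(r,\zeta)$-separable* for $\mu$ if, for each $1\le i<d$, some function $f_i$ of rank at most $r$ at cut $i$ satisfies
$$\mathbb E_{\nu_i}(f-f_i)^2\le\zeta^2\qquad\text{and}\qquad \mathbb E_{\nu_{i+1}}(f-f_i)^2\le\zeta^2 .$$

The approximations at different cuts need not be related. If $|f-f_i|\le\zeta$ everywhere, the definition holds for every $\mu$.

## 3 Extraction Attacks on Perturbed APIs

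**The adversary.** The adversary can draw unlabeled samples from $\mu$ and query any point of $\mathcal X$. It knows the ordered list of features and upper bounds on the size parameters. It outputs a program $\hat f$ that makes no further queries.

Some access to $\mu$ is necessary. A single ReLU can compute the indicator of an unknown point of $\{0,1\}^d$, and $\mu$ may put half of its mass there.

**The service.** An API has *distortion at most $\eta$* if the squared difference between its reply and $f$, averaged over the adversary's batch, has expectation at most $\eta^2$. It may be randomized, stateful and computationally unbounded. Rounding to $b$ binary places has distortion at most $2^{-b-1}$. A service that refuses unusual inputs falls outside this model.

**Test error.** We use
$$\operatorname{err}=\mathbb E\min\{1,|\hat f(x)-f(x)|\},$$
where the expectation is over the attack and a fresh $x\sim\mu$. This also controls predicted labels. For any $t\in(0,1]$, the signs of $\hat f$ and $f$ differ with probability at most $\Pr[|f(x)|\le t]+\operatorname{err}/t$.

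## 4 Extraction with Rounded Scores

### 4.1 The Splicing Attack

Let $\mathbf 1\in\mathbb R^M$ be the all-ones vector. Vector norms are Euclidean.

> **Algorithm 1: The splicing attack.** The parameters are an integer $r\ge1$, $\gamma>0$ and $\varepsilon\in(0,1]$. Set
> $$M=\Big\lceil\frac{32dr}{\varepsilon}\ln\frac{4dr}{\varepsilon}\Big\rceil,\qquad \rho=\frac{q\gamma^2M^2}{r}.$$
>
> *Querying.*
>
> 1. Draw $z^1,\dots,z^M,y^1,\dots,y^M$ independently from $\mu$.
> 2. For all $i\in[d]$, $a\in[q]$ and $j,k\in[M]$, let $T_{i,a}[j,k]$ be the reply on $(z^j_{<i},a,y^k_{>i})$.
> 3. Set $C_i[j,k]=T_{i,z^j_i}[j,k]$. This is the reply on $(z^j_{\le i},y^k_{>i})$.
>
> *Predicting at $x$.*
>
> 4. Fix $\lambda_0=\mathbf 1/M$. Find $\lambda_1,\dots,\lambda_{d-1}\in\mathbb R^M$ minimizing
> $$\Phi_x(\lambda)=\sum_{i=1}^{d-1}\big\|T_{i,x_i}^\top\lambda_{i-1}-C_i^\top\lambda_i\big\|^2+\rho\sum_{i=0}^{d-1}\|\lambda_i\|^2 .$$
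> 5. Return $\hat f(x)=\lambda_{d-1}^\top T_{d,x_d}\mathbf 1/M$.

The vector $\lambda_i$ describes a combination of stored prefixes that stands in for $x_{\le i}$. Each residual compares two ways of reaching cut $i$: appending $x_i$ to the previous combination, and using the new one. The two should behave alike on the stored suffixes.

**Theorem 2.** *Let $f$ be $(r,\zeta)$-separable for $\mu$, let the API have distortion at most $\eta$, and suppose $\eta+\zeta\le\gamma$. Then Algorithm 1 achieves*
$$\operatorname{err}\le\varepsilon+26\,d\sqrt{qr}\,\gamma .$$
*It uses $2M$ unlabeled samples and one batch of $dqM^2$ queries. Each prediction takes $O(dM^3)$ arithmetic operations.*

The proof is in Appendix B. Solving for all cuts together makes their errors add rather than multiply, an idea of Golowich, Liu and Shetty [2]. The new point is the dependence on $r$. Expressing a fresh prefix through stored prefixes can magnify errors by $\sqrt r$. So can expressing a fresh suffix, which suggests a loss of $r$. We show that, on average over $x$, each term of the error pays only one of these factors, however strongly the prefix and suffix depend on each other.

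### 4.2 Networks with One Hidden Layer

A *shallow network of width $N$* is a function
$$f(x)=\sum_{j=1}^N\psi_j(t_j(x)),\qquad t_j(x)=\sum_{i=1}^d\phi_{ji}(x_i),$$
where the $\phi_{ji}$ are arbitrary and $\psi_j$ is $L_j$-Lipschitz. Put $R_j=\max t_j-\min t_j$. The network has *weight at most $W$* if $\sum_jL_jR_j\le W$. We always take $W\ge1$.

For example, a perceptron $\sum_ja_j\sigma(w_j\cdot x+b_j)$ with ReLU or tanh units and features in $[0,1]$ has weight at most $\sum_j|a_j|\,\|w_j\|_1$. The functions $\phi_{ji}$ also absorb one-hot encoding and quantile binning, so the adversary need not reverse-engineer them.

**Lemma 3.** *For every integer $K\ge N$ and every $\mu$, a shallow network of width $N$ and weight at most $W$ is $(18K,\ 5W\sqrt N/K)$-separable.*

The proof is in Appendix A. The error in this lemma decays like $1/r$, so it would give nothing if the attack lost a factor of $r$. With a loss of $\sqrt r$ it gives the following.

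**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $f$ be a shallow network of width $N$ and weight at most $W$, let $\mu$ be arbitrary, and let $\varepsilon\in(0,1]$. If the API has distortion*
$$\eta\le\frac{c\,\varepsilon^2}{d^2qW\sqrt N},$$
*then the splicing attack achieves $\operatorname{err}\le\varepsilon$ in time $\mathrm{poly}(d,q,N,W,1/\varepsilon)$.*

*Proof.* Put $J=\lceil(2400\,dW)^2q/\varepsilon^2\rceil$. Lemma 3 with $K=NJ$ gives $r=18NJ$ and $\zeta=5W/(J\sqrt N)$. For small enough $c$ we have $\eta\le\zeta$. Theorem 2 with parameters $r$, $\gamma=2\zeta$ and $\varepsilon/2$ gives
$$\operatorname{err}\le\varepsilon/2+260\sqrt{18}\;dW\sqrt{q/J}\le\varepsilon.\qquad\square$$

### 4.3 Trees, Kernels and Attention

By an *attention layer with $H$ heads and bound $W\ge1$* we mean a function
$$f(x)=c(x_d)+\sum_{h=1}^H\frac{\sum_{t=1}^d e^{s_{ht}(x_t,x_d)}\,v_{ht}(x_t)}{\sum_{t=1}^d e^{s_{ht}(x_t,x_d)}},\qquad |s_{ht}|,|v_{ht}|\le W .$$
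This describes a linear readout at the last position, with arbitrary token embeddings and position encodings.

**Proposition 5.** *The following hold for every $\mu$.*

1. *A linear model with per-feature preprocessing is $(2,0)$-separable.*
2. *A Gaussian kernel machine with $N$ representers and a bias is $(N+1,0)$-separable.*
3. *A sum of decision trees with single-feature splits and $N$ leaves in total is $(N,0)$-separable. If numeric features with threshold splits are expanded into bits, it is $(3N,0)$-separable.*
4. *An attention layer is $(3H^2qW^2/\zeta,\ \zeta)$-separable for every $\zeta\in(0,1]$.*

The proof is in Appendix A. The first three rows of Table 1 follow from Theorem 2. The last row follows from a general criterion.

**Corollary 6.** *Fix $0\le p<2$. Suppose that $A\ge1$ and that $f$ is $(A\zeta^{-p},\zeta)$-separable for $\mu$ for all $\zeta\in(0,1]$. Then $f$ can be extracted to error $\varepsilon$ in time $\mathrm{poly}(d,q,A,1/\varepsilon)$, from scores with $O(\log(dqA/\varepsilon))$ binary places.*

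*Proof.* Let $\zeta$ be the largest power of two with $52d\sqrt{qA}\,\zeta^{1-p/2}\le\varepsilon/2$. Take $\eta\le\zeta$, and apply Theorem 2 with parameters $\lfloor A\zeta^{-p}\rfloor$, $2\zeta$ and $\varepsilon/2$. $\square$

## 5 Extraction Countermeasures

**Coarser rounding.** Below the threshold of Theorem 4, rounding can protect a network completely.

We use the learning with errors (LWE) assumption [3] in the following form. Let $Q$ be the power of two in $(8n,16n]$, and let $s\in\mathbb Z_Q^n$ be uniform. Consider samples $(a,\langle a,s\rangle+e \bmod Q)$, where $a$ is uniform and $e$ is a centered Gaussian of variance $n$ rounded to an integer. The assumption is that no polynomial-time algorithm distinguishes polynomially many such samples from uniform ones with non-negligible advantage.

**Theorem 7.** *Assume LWE. There are a polynomial $P$ and, for each $n$, an efficiently samplable random pair $(h,\mu)$ with the following properties. Here $h:\{0,1\}^d\to\{-1,0,1\}$, $n\le d\le P(n)$, and $h=\pm1$ on the support of $\mu$.*

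1. *Given labeled samples from $\mu$ and adaptive queries to $h$, no polynomial-time adversary produces a circuit that agrees with $h$ on a fresh sample with probability non-negligibly above $1/2$.*
2. *For every integer $b\ge0$, some one-hidden-layer ReLU network $f$ equals $h$ on the support of $\mu$ and satisfies $|f-h|<2^{-b-1}$ everywhere. Its weight is at most $P(n)$. Its width, and its rank at every cut, are at most $P(n)4^b$.*
3. *The function $h$ is computed exactly by a ReLU network with two hidden layers whose size and coefficients are at most $P(n)$. It is also computed exactly by a one-hidden-layer ReLU network of width at most $P(n)$ with $P(n)$-bit coefficients.*

The proof is in Appendix C. A service that rounds the network in part 2 to $b$ places returns exactly $h$. By part 1, every efficient attack then has $\operatorname{err}\ge1/2-o(1)$.

With $N=P(n)4^b$, this precision is $b=\frac12\log_2N-O(\log d)$. Since $b$ may be any constant multiple of $\log n$, the coefficient $\frac12$ is optimal. For the same reason, no polynomial-time attack can replace $d\sqrt{qr}$ in Theorem 2 by $\mathrm{poly}(d,q)\,r^{c}$ with $c<1/2$. Finally, $h$ is $(P(n)\zeta^{-2},\zeta)$-separable for all $\zeta\in(0,1]$, so Corollary 6 fails at $p=2$.

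**Depth and large weights.** Part 3 shows that, under LWE, Theorem 4 cannot be extended to two hidden layers. Nor can its running time be made polynomial in $\log W$. Both limits hold even with exact scores.

**Noise.** Output noise of any form counts only through its distortion. Independent zero-mean noise of polynomial variance can be brought below the threshold by repeating queries. Noise added once to the parameters produces another network of the same width, and Theorem 4 applies to that network with its own weight bound.

**Ensembles.** Ranks add, so summing polynomially many models from Table 1 raises the sufficient precision by only logarithmically many places. This covers boosted trees and forests that report their additive score. It does not cover an ensemble that reveals only its majority vote.

## 6 Related Work

Tables indexed by prefixes and suffixes go back to Angluin [4]. Beimel et al. [5] learn functions of exactly low rank from exact membership and equivalence queries, and hence under any distribution. With exact scores, their result already covers tree ensembles and networks with small integer first-layer weights. Its linear-dependence tests do not tolerate rounding. Tensor-train cross approximation [6] is a numerical counterpart.

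The closest earlier work concerns language models. Liu and Moitra [7] steal models whose conditional distributions have low rank. Golowich, Liu and Shetty [2] learn models whose logit matrices have approximately low rank, with error below an inverse polynomial in the rank and other parameters. They use adaptive queries and measure success under the model's own distribution. We take from them the idea of solving one convex program across all cuts at prediction time, and of analyzing it by telescoping. Theorem 2 uses a non-adaptive design and an arbitrary test distribution, and obtains the optimal exponent of the rank. That exponent gives both the result for general Lipschitz activations and the sharp digit count. Gheorghiu [8] uses Cartesian grids of sampled blocks for agnostic learning under the uniform distribution.

Chen, Klivans and Meka [9] learn one-hidden-layer ReLU networks from real-valued queries under Gaussian inputs. Liu [10] recovers sums of ridge functions from noisy queries on a continuous domain when their directions are separated. Cryptanalytic attacks [11, 12] recover the actual weights of deeper networks, using high-precision outputs and finely adjustable inputs. Discrete domains and countermeasures are among the problems left open in [12]. Our attack recovers behavior rather than weights. To our knowledge, Theorem 4 is new for arbitrary real weights and discrete inputs even when scores are exact.

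Theorem 7 builds on two known ideas. Decryption functions are hard to learn from examples [13, 14], and signatures can make queries useless [15]. We add an implementation of the signature check by rounding, at a width that matches the attack. Sampling terms to obtain error $N^{-1/2}$ is standard [16].

## 7 Conclusion

We showed that one improper, non-adaptive attack extracts a broad range of shallow models from rounded scores, given unlabeled samples from any input distribution. For one-hidden-layer networks of width $N$, and assuming LWE, the worst-case boundary between extraction and security lies at $\frac12\log_2N$ binary places, up to an additive $O(\log(dqW/\varepsilon))$. It remains open whether the same coefficient is optimal for tree ensembles, and whether coarser rounding protects naturally trained models on natural data.

## A Separability of the Models

**Shallow networks (Lemma 3).** We discretize the prefix's contribution to each unit at several resolutions, and keep a random subset of the corrections. This is the debiasing device of Rhee and Glynn [17]. It makes the errors of different units independent and centered.

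Fix a cut $i$. Write $t_j=p_j+s_j$, where $p_j\in[0,R_j]$ depends only on the prefix and $s_j$ only on the suffix. Put
$$K_j=\max\{1,\lceil KL_jR_j/W\rceil\},$$
so that $\sum_jK_j\le N+K\le2K$.

For $\ell\ge0$, divide $[0,R_j]$ into $K_j2^\ell$ equal intervals, half-open except for the last. Let $p_j^{(\ell)}$ be the left endpoint of the interval containing $p_j$, or $0$ if $R_j=0$. Define
$$g_{j\ell}=\psi_j(p_j^{(\ell)}+s_j),\qquad \Delta_{j\ell}=g_{j\ell}-g_{j,\ell-1}\quad(\ell\ge1).$$
The partitions are nested. Hence $g_{j0}$ has rank at most $K_j$, and $\Delta_{j\ell}$ has rank at most $K_j2^\ell$. Moreover,
$$|\Delta_{j\ell}|\le\frac{L_jR_j}{K_j2^\ell}\le\frac{W}{K2^\ell},\qquad f=\sum_jg_{j0}+\sum_{j}\sum_{\ell\ge1}\Delta_{j\ell}.$$

Let $\xi_{j\ell}$ be independent Bernoulli variables with means $3^{-\ell}$, and set
$$\tilde f=\sum_jg_{j0}+\sum_j\sum_{\ell\ge1}3^\ell\xi_{j\ell}\Delta_{j\ell}.$$
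Almost surely this sum has finitely many nonzero terms. Its expected rank is at most $2K\sum_{\ell\ge0}(2/3)^\ell=6K$. At each $x$, the difference $\tilde f-f$ is a sum of independent centered terms, so
$$\mathbb E\,(\tilde f(x)-f(x))^2\le\frac{NW^2}{K^2}\sum_{\ell\ge1}(3/4)^\ell=\frac{3NW^2}{K^2}.$$

By Markov's inequality, the rank exceeds $18K$ with probability at most $1/3$. Likewise, the sum of the mean squared errors under $\nu_i$ and $\nu_{i+1}$ exceeds $18NW^2/K^2$ with probability at most $1/3$. Some outcome avoids both events, and we take it as $f_i$. Since $\sqrt{18}<5$, the lemma follows. $\square$

**Linear models, kernels and trees (Proposition 5, parts 1–3).** A linear score is a prefix term plus a suffix term. A Gaussian kernel with a fixed center is a product of single-feature functions, and so is the indicator of a leaf. Each therefore has rank at most one.

Suppose numeric features are written as consecutive bits, most significant first. A cut then splits at most one feature into a high part and a low part. A leaf restricts that feature to an interval. The high part can equal that of the left endpoint, equal that of the right endpoint, or lie strictly between them. In all other cases the indicator vanishes. So each leaf has rank at most three.

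**Attention (Proposition 5, part 4).** Fix a cut $i<d$, a head, and a value of $x_d$. Let $\ell_p$ and $\ell_s$ be the logarithms of the total unnormalized attention weight on the prefix and the suffix. Let $m_p,m_s\in[-W,W]$ be the corresponding weighted means of the values. With $\sigma$ the logistic function, the head outputs
$$\sigma(\ell_p-\ell_s)\,m_p+\big(1-\sigma(\ell_p-\ell_s)\big)\,m_s .$$

The number $\ell_p$ lies within $W$ of $\ln i$. Divide this range into $K$ equal intervals, and replace $\ell_p$ by the midpoint of its interval. Since $\sigma$ is $\frac14$-Lipschitz, the output changes by at most $W^2/(2K)$.

For each interval and each value of $x_d$, the result has rank at most two. The whole layer is thus within $HW^2/(2K)$ of a function of rank at most $2HqK+1$. Take $K=\lceil HW^2/(2\zeta)\rceil$, which is at most $HW^2/\zeta$. $\square$

## B Analysis of the Splicing Attack

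**Representing a fresh vector.** We use the matrix Chernoff bound [18] in the following form. If $X_1,\dots,X_M$ are independent symmetric matrices of dimension at most $r$, with $0\preceq X_j\preceq KI$ and $\mathbb EX_j=I$, then $\sum_jX_j\succeq(M/2)I$ except with probability $re^{-M/(8K)}$.

The next lemma needs no bound on the vectors or their moments. Its weights are those of a Huber-type scatter estimator [19].

**Lemma 8.** *Let $u$ be a finitely supported random vector in $\mathbb R^r$, and let $0<\delta<1$. Let $u^1,\dots,u^M$ be independent copies of $u$, with $M\ge(8r/\delta)\ln(r/\delta)$. There is a set $G$ with $\Pr[u\in G]\ge1-\delta$ such that the following holds with probability at least $1-\delta$ over the copies.*

*There is a map $\alpha:G\to\mathbb R^M$ with $u=\sum_j\alpha_j(u)u^j$ for all $u\in G$. Moreover, for every matrix $E$ with $M$ rows,*
$$\mathbb E_u\big[1_G\|E^\top\alpha(u)\|^2\big]\le\frac2M\|E\|_F^2,\qquad \mathbb E_u\big[1_G\|\alpha(u)\|^2\big]\le\frac{2r}M. \tag{1}$$

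*Proof.* Work in the span of the support of $u$, and put $K=r/\delta$. Starting from $w_0\equiv1$, define
$$\Sigma_t=\mathbb E[w_t(u)uu^\top],\qquad \ell_t(u)=u^\top\Sigma_t^{-1}u,\qquad w_{t+1}(u)=\min\{1,K/\ell_t(u)\},$$
with $w_{t+1}(0)=1$. All weights are positive, so each $\Sigma_t$ is invertible. By induction, $w_t$ and $\Sigma_t$ are non-increasing. The sets $G_t=\{u:\ell_t(u)\le K\}$ therefore decrease.

Outside $G_t$ we have $w_{t+1}\ell_t=K$. Hence
$$K\Pr[u\notin G_t]\le\mathbb E[w_{t+1}\ell_t]=\operatorname{tr}(\Sigma_t^{-1}\Sigma_{t+1})\le r .$$
Also $w_{t+1}(u)uu^\top\preceq K\Sigma_t$. Let $w$ and $\Sigma$ be the limits, and let $G=\bigcap_tG_t$. Then $\Pr[u\in G]\ge1-\delta$, $w=1$ on $G$, and
$$\Sigma=\mathbb E[w(u)uu^\top],\qquad w(u)uu^\top\preceq K\Sigma .$$

Every vector of positive weight lies in the range of $\Sigma$. If this range is zero, take $\alpha=0$. Otherwise restrict to it, and change basis so that $\Sigma=I$. By the matrix Chernoff bound, with probability at least $1-\delta$,
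$$S:=\sum_jw(u^j)u^j(u^j)^\top\succeq(M/2)I .$$

Let $U$ be the matrix with rows $w(u^j)(u^j)^\top$, and set $\alpha(u)=US^{-1}u$. Then $\sum_j\alpha_j(u)u^j=u$. Since $w\le1$, we have $U^\top U\preceq S$, and so $\|US^{-1}\|_{\rm op}^2\le2/M$. Since $\mathbb E[1_Guu^\top]\preceq I$,
$$\mathbb E[1_G\,\alpha\alpha^\top]\preceq US^{-2}U^\top .$$
The right side has rank at most $r$ and operator norm at most $2/M$. Both bounds in (1) follow. $\square$

The first bound in (1) holds for all $E$ at once. This is what allows the service to choose its perturbation after seeing the samples.

**Correctness (Theorem 2).** Let $f_i=\langle u_i,v_i\rangle$ be the approximations from Definition 1, and set $f_0=f_d=f$. Let $x\sim\mu$ be independent of the samples and replies.

*Step 1: reference coefficients.* For each $1\le i<d$, apply Lemma 8 twice with $\delta=\varepsilon/(4d)$. Applied to $u_i(x_{\le i})$ with the samples $z^j$, it gives a vector $\alpha_i$. Applied to $v_i(x_{>i})$ with the samples $y^k$, it gives a vector $\beta_i$.

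Let $\mathcal G$ be the event that, in all these applications, the samples are good and the fresh vector lies in $G$. Then $\Pr[\mathcal G]\ge1-\varepsilon$. Write $\mathbb E_{\mathcal G}[Z]$ for $\mathbb E[1_{\mathcal G}Z]$.

Set $\alpha_0=\beta_d=\mathbf 1/M$. These vectors also satisfy (1). On $\mathcal G$, for every suffix $s$ and prefix $p$,
$$f_i(x_{\le i},s)=\sum_j\alpha_i[j]\,f_i(z^j_{\le i},s)\quad(0\le i<d), \tag{2}$$
$$f_i(p,x_{>i})=\sum_k\beta_i[k]\,f_i(p,y^k_{>i})\quad(1\le i\le d). \tag{3}$$
These coefficients appear only in the analysis.

*Step 2: the tables reproduce fresh rows and columns.* Define
$$\mathrm{row}_i[k]=f(x_{\le i},y^k_{>i}),\qquad \mathrm{col}_i[j]=f(z^j_{\le i},x_{>i}),$$
and the error vectors
$$A_i=T_{i,x_i}^\top\alpha_{i-1}-\mathrm{row}_i,\qquad A_i'=C_i^\top\alpha_i-\mathrm{row}_i,$$
$$B_i=T_{i,x_i}\beta_i-\mathrm{col}_{i-1},\qquad B_i'=C_i\beta_i-\mathrm{col}_i .$$
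Here $1\le i<d$, except that $B_i$ is also defined for $i=d$. We claim that each family $Z\in\{A,A',B,B'\}$ satisfies
$$\sum_i\mathbb E_{\mathcal G}\|Z_i\|^2\le6dqM\gamma^2. \tag{4}$$

Let $E^-_{i,a}$ be $T_{i,a}$ minus the table of values of $f_{i-1}$ at the same queries. Define $E^+_{i,a}$ in the same way with $f_i$. For uniform $a$, each query of index $i$ has law $\nu_i$. So, for either sign, Minkowski's inequality gives
$$\mathbb E\sum_{i,a}\|E^\pm_{i,a}\|_F^2\le dqM^2(\eta+\zeta)^2\le dqM^2\gamma^2. \tag{5}$$

Let $F_i$ be the matrix whose $j$-th row is the $j$-th row of $E^+_{i,z^j_i}$. It is $C_i$ minus the corresponding table of $f_i$, and $\|F_i\|_F^2\le\sum_a\|E^+_{i,a}\|_F^2$. By (2) and (3), on $\mathcal G$,
$$\begin{aligned}
A_i[k]&=\big((E^-_{i,x_i})^\top\alpha_{i-1}\big)[k]+(f_{i-1}-f)(x_{<i},x_i,y^k_{>i}),\\
A'_i[k]&=(F_i^\top\alpha_i)[k]+(f_i-f)(x_{<i},x_i,y^k_{>i}),\\
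B_i[j]&=(E^+_{i,x_i}\beta_i)[j]+(f_i-f)(z^j_{<i},x_i,x_{>i}),\\
B'_i[j]&=(F_i\beta_i)[j]+(f_i-f)(z^j_{<i},z^j_i,x_{>i}).
\end{aligned}$$

Consider the first term in any line. Where its matrix depends on $x_i$, bound its squared norm by the sum over all $a\in[q]$. The matrices are then fixed once we condition on the samples and replies, so (1) applies. By (5), the expected squared norms sum over $i$ to at most $2dqM\gamma^2$.

For the second term, bound each squared entry by the sum over all $q$ values of the middle symbol. The remaining prefix and suffix come from independent draws of $\mu$, so this sum has expectation at most $q\zeta^2$. Summing over entries and over $i$ gives at most $dqM\zeta^2$.

The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ now proves (4).

*Step 3: the optimum is small.* Let $\lambda$ be the minimizer found by the algorithm. The sequence $\alpha$ is feasible, and its $i$-th residual is $A_i-A_i'$. By (1) and (4),
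$$\mathbb E_{\mathcal G}\Phi_x(\lambda)\le\mathbb E_{\mathcal G}\Phi_x(\alpha)\le24dqM\gamma^2+\rho\,\frac{2dr}M=26dqM\gamma^2. \tag{6}$$

*Step 4: a small objective gives a good prediction.* Put
$$D_i=T_{i,x_i}^\top\lambda_{i-1}-C_i^\top\lambda_i,\qquad e_i=\langle\lambda_i,\mathrm{col}_i\rangle .$$
Every entry of $\mathrm{col}_0$ is $f(x)$, so $e_0=f(x)$. From the definitions of $B_i$ and $B_i'$,
$$\langle D_i,\beta_i\rangle=e_{i-1}-e_i+\langle\lambda_{i-1},B_i\rangle-\langle\lambda_i,B_i'\rangle\qquad(1\le i<d),$$
$$\hat f(x)=e_{d-1}+\langle\lambda_{d-1},B_d\rangle .$$
Add these identities, with $B_0'=0$:
$$\hat f(x)-f(x)=\sum_{i=0}^{d-1}\langle\lambda_i,B_{i+1}-B_i'\rangle-\sum_{i=1}^{d-1}\langle D_i,\beta_i\rangle .$$

By Cauchy–Schwarz, $|\hat f(x)-f(x)|\le\sqrt{\Phi_x(\lambda)\,\Psi}$, where
$$\Psi=\sum_{i=1}^{d-1}\|\beta_i\|^2+\frac1\rho\sum_{i=0}^{d-1}\|B_{i+1}-B_i'\|^2 .$$
By (1) and (4),
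$$\mathbb E_{\mathcal G}\Psi\le\frac{2dr}M+\frac{24dqM\gamma^2}{\rho}=\frac{26dr}M .$$
A second use of Cauchy–Schwarz, together with (6), yields
$$\mathbb E_{\mathcal G}|\hat f(x)-f(x)|\le26d\sqrt{qr}\,\gamma .$$
The complement of $\mathcal G$ contributes at most $\varepsilon$ to $\operatorname{err}$.

**Complexity.** The sample and query counts are immediate. Since $\rho>0$, the normal equations for $\Phi_x$ are positive definite. They are block tridiagonal, with $d-1$ diagonal blocks of size $M$. Forming and solving them takes $O(dM^3)$ arithmetic operations. With rational replies and rational $\rho$, the exact solution has polynomial bit complexity. $\square$

## C Analysis of Rounding as a Defense

We prove Theorem 7. An input will contain a ciphertext, a signature on it, and a transcript of the signature check. The model decrypts valid inputs. On invalid inputs, its score is small enough to be rounded to zero.

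**Ciphertexts.** Choose $s\in\{0,\dots,Q-1\}^n$ uniformly. Encrypt a bit $y$ as $(a,c)$, where
$$c=\langle a,s\rangle+e+yQ/2 \bmod Q .$$
We condition on $|e|\le2n<Q/4$, which changes each sample by an exponentially small statistical distance.

The integer $t=c-\langle a,s\rangle$ is a linear function of the ciphertext bits, and $|t|\le\tau:=(n+1)Q^2$. Set $\mathrm{Dec}(t)=1$ if $t$ is congruent modulo $Q$ to an element of $[-Q/4,Q/4)$, and $\mathrm{Dec}(t)=-1$ otherwise. An encryption of $y$ has $\mathrm{Dec}(t)=(-1)^y$.

**Signatures.** LWE gives one-way functions. These give a signature scheme that is existentially unforgeable under chosen-message attacks [20], with deterministic verification and perfect correctness. Generate a key pair, and write verification under the public key as a polynomial-size NAND circuit.

An input $x$ lists the ciphertext bits, the signature bits, and two bits $g,w$ for each gate. For a gate with input bits $u,v$, introduce the residual
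$$u+v+2g-w-2 .$$
It vanishes exactly when $g=\mathrm{NAND}(u,v)$ and $w=u\oplus v$. Add the residual $g_{\rm out}-1$ for the output gate.

This defines an integer affine map $R:\{0,1\}^d\to\{-3,\dots,2\}^\kappa$, with $d,\kappa\le\mathrm{poly}(n)$. If $R(x)=0$, then $x$ contains a valid signature on its ciphertext. Define
$$h(x)=\mathrm{Dec}(t(x))\cdot1[R(x)=0].$$
To sample from $\mu$, encrypt a uniform bit, sign the ciphertext, and append the correct transcript.

**Part 1: security.** First change how queries are answered. If $R(x)\ne0$, return $0$. If $R(x)=0$ and the ciphertext appeared in an earlier labeled sample, return that sample's label. Otherwise abort.

Until an abort, these answers agree with $h$. A query that causes an abort contains a valid signature on a message that was never signed. A forger that chooses $s$ itself can simulate the experiment using its signing oracle. Aborts therefore have negligible probability.

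The modified experiment uses $s$ only to produce the ciphertexts of the labeled samples and of the final test input. Replace these ciphertexts by uniform ones, keeping the labels $(-1)^y$. An LWE distinguisher can run either version: it generates the signing keys itself, and adds $yQ/2$ to the last coordinate of each of its samples. The adversary's success probability therefore changes negligibly.

In the final version, the test label is independent of the test input and of the adversary's circuit. The success probability is at most $1/2$.

**Part 2: the network.** Let $m=8(d+2)4^b$, and draw $\theta_1,\dots,\theta_m$ independently and uniformly from $\{0,1,2,3\}^\kappa$. Put $t_j(x)=\langle\theta_j,R(x)\rangle$ and
$$f(x)=\frac1m\sum_{j=1}^m\mathrm{Dec}(t(x))\cos\frac{\pi t_j(x)}2 .$$

If $R(x)=0$, then $f(x)=h(x)$. Otherwise $R(x)\not\equiv0\pmod4$. Each $t_j(x)\bmod 4$ is then uniform on a nontrivial subgroup of $\mathbb Z_4$, so each cosine has mean zero. By Hoeffding's inequality,
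$$\Pr\big[|f(x)|\ge2^{-b-1}\big]\le2\exp(-m4^{-b}/8)=2e^{-(d+2)} .$$
A union bound over the $2^d$ inputs shows that some choice of the $\theta_j$ gives $|f-h|<2^{-b-1}$ everywhere.

It remains to write $f$ as a ReLU network. Put $D=2\tau+1$ and $Y_j=t+Dt_j$. This integer affine function of $x$ determines both $t$ and $t_j$, and
$$|Y_j|\le S:=\tau+9\kappa D\le\mathrm{poly}(n).$$
The $j$-th summand is therefore a $[-1,1]$-valued function of $Y_j$. Extend it by zero to all other integers and interpolate linearly. The result is a combination of the $2S+3$ units $\mathrm{ReLU}(Y_j-k)$ with $|k|\le S+1$. Its coefficients are second differences, so they are at most $4$ in absolute value.

Thus $f$ has width at most $m(2S+3)$ and weight at most
$$m(2S+3)\cdot\frac4m\cdot2S=8S(2S+3).$$
At any cut, the prefix's contribution to $Y_j$ takes at most $2S+1$ values. So $f$ has rank at most $m(2S+1)$.

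**Part 3: exact representations.** Let $\psi$ be the piecewise linear function that equals $\mathrm{Dec}$ on the integers of $[-\tau,\tau]$ and is zero on all other integers. It is a combination of $2\tau+3$ ReLUs.

One hidden layer of polynomial size computes both $g=\psi(t)$ and $V=\sum_k|R_k|$. Since $g=\pm1$ and $V$ is a non-negative integer,
$$h=\mathrm{ReLU}(g-V)-\mathrm{ReLU}(-g-V).$$
This is the network with two hidden layers.

For one hidden layer, put $Y=t+D\sum_{k=1}^{\kappa}8^{k-1}R_k$. If $R=0$, then $Y=t$. Otherwise the sum is a nonzero integer, because its lowest nonzero digit is not divisible by $8$. In that case $|Y|\ge D-\tau=\tau+1$. Hence $h=\psi(Y)$, and the coefficients of $Y$ have polynomially many bits.

Taking $P$ larger than all the polynomials above completes the proof. $\square$
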